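# Least Sensing Margins for Safe Navigation in Dynamic Environments using Density Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density-based navigation steers a single integrator along the gradient of $\rho=\Psi/(\|x\|^2+\kappa)^\alpha$, where the bump $\Psi$ differs from one only within a sensing margin of the obstacles. The same function certifies convergence through a divergence inequality. We determine how small the margin can be when this inequality holds and the free space is invariant. For any compact obstacle with smooth connected boundary in $\mathbb R^n$, $n\ge2$, the least margin is asymptotic to an explicit constant times $\alpha^{-1}$ as $\alpha\to\infty$. For almost every target position, this rate requires $\Psi$ to exceed one. At such positions, under the customary restriction $\Psi\le1$, the least margin either stays bounded away from zero or decays like $\alpha^{-2/3}$, with a constant given by a zero of the derivative of the Airy function. For radial bumps around a ball it decays like $\alpha^{-1/2}$. At sufficiently high gain, the optimal margin also suffices for collision-free, almost-everywhere tracking of a moving target among separated rigid obstacles whose poses and velocities relative to the target are bounded.

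## 1 Introduction

A robot among moving obstacles should be able to ignore each obstacle until it comes close. The distance at which it must start to react determines the range of its sensors. It also determines how tightly obstacles can be packed before their effects interact.

Artificial potential fields [5] are local in this sense, but they can trap the robot. Navigation functions [6] exclude traps, and locally computable versions exist for sphere worlds [7]. Without a change of coordinates, their guarantees rest on curvature conditions [8, 9], as do those of recent smooth sensor-based controllers [10]. Reactive guarantees among moving convex obstacles are given in [11]. Harmonic potentials [12] handle general shapes by solving a boundary value problem over the whole free space. Bug algorithms [13] handle general planar shapes by following walls, at the cost of memory and switching.

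Density functions [4] certify convergence from almost every (a.e.) initial state, and were connected to navigation functions in [14]. Zheng, Narayanan and Vaidya [2] proposed to multiply a nominal density by one bump per obstacle and to follow the gradient of the product. Narayanan, Moyalan and Vaidya [1] treat moving balls or a moving target in this way, and [3] uses such densities in a quadratic program. In these works the bump takes values in $[0,1]$ and the sensing radius is a tuning parameter.

The argument in [1] takes $\alpha$ large to obtain the divergence inequality, and takes the floor of the bump small to obtain avoidance. These requirements compete: for a fixed positive bump and large $\alpha$, the gradient points into the far side of the obstacle. We therefore ask for the least sensing margin at which some bump meets both requirements. To our knowledge this question has not been studied.

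This paper makes four contributions.

1. Wherever the nominal density satisfies the strict divergence inequality, one Laplace problem in the sensing region decides whether a suitable bump exists (Theorem 1).
2. For every smooth obstacle with connected boundary, we find the least margin to leading order in $\alpha$ (Theorem 2). No convexity or curvature condition is needed.
3. We find the corresponding law for bumps bounded by one, under a generic nondegeneracy condition (Theorem 3), and for radial bumps around a ball (Theorem 4). Both classes lose a power of $\alpha$, and both fail at small margins for some shapes.
4. At high gain, the static margin suffices when rigid obstacles and the target move simultaneously (Theorem 5). Safety holds for every initial state in the free space.

The lower bounds concern densities that certify their own gradient field, and not arbitrary feedback laws. The proofs use classical barrier arguments for thin domains and do not rely on the theorems of [1–3].

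Section 2 fixes notation and makes the design problem linear. Section 3 contains the main results, Section 4 evaluates them for particular shapes, and Section 5 concludes. Two technical lemmas are proved in the Appendix.

## 2 Preliminaries and Notations

**Notations:** Throughout, $n\ge2$, $\kappa>0$, $\alpha>0$, $\lambda=2\alpha$ and $t_+=\max\{t,0\}$. Cutoff functions are smooth with values in $[0,1]$. Until Section 3.3, the target is the origin and there is one obstacle $X_u\not\ni0$, at rest. It is the closure of a bounded open set, and its boundary $\Sigma$ is a connected $C^\infty$ hypersurface with outward unit normal $\nu$ and geodesic distance $d_\Sigma$.

Fix $\varepsilon_0>0$ such that $x=s+r\nu(s)$, with $s\in\Sigma$ and $|r|<2\varepsilon_0$, defines coordinates on a set that avoids the origin. For $0<\varepsilon\le\varepsilon_0$, the sensing region is $S_\varepsilon=\{0\le r\le\varepsilon\}$ and its outer boundary is $\Sigma_\varepsilon=\{r=\varepsilon\}$. We write $\nabla'$ and $\Delta'$ for the gradient and Laplacian along the level sets of $r$. Then $\Delta=\partial_r^2+H\partial_r+\Delta'$ with $H$ smooth.

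The density and the closed loop are
$$\rho=\Psi e^{-\alpha W},\qquad W=\log(\|x\|^2+\kappa),\qquad \dot x=\beta\nabla\rho,\quad\beta>0 .$$

**Definition 1 (Bumps).** A *bump of margin* $\varepsilon$ is a function $\Psi\ge0$, of class $C^2$ on the closed free space, that equals one where $\operatorname{dist}(x,X_u)\ge\varepsilon$. It is *weakly admissible* if
$$\nabla\cdot(\rho\nabla\rho)\ge0\ \text{ on }S_\varepsilon,\qquad \partial_r\rho\ge0\ \text{ on }\Sigma. \tag{1}$$
It is *admissible* if both inequalities are strict, $\Psi$ is smooth and positive on $\mathbb R^n$, and $\Psi=1$ near $\Sigma_\varepsilon$. It is *repulsive* if $\Psi\le1$ on $S_\varepsilon$, and *radial* if it depends only on $r$ there.

The first inequality in (1) is Rantzer's condition [4] for the closed loop. The second makes the closed free space invariant.

**Lemma 1 (Maximum principle and Hopf's lemma [15, Ch. 3]).** *Let $U$ be bounded, open and connected, and let $f\in C^2(\overline U)$ be nonconstant with $\Delta f\ge0$. Then $f$ attains its maximum only on $\partial U$. At a maximum point near which $\partial U$ is smooth, the derivative of $f$ along the outward normal of $U$ is positive.*

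We use the following consequence, called *comparison*, on regions that rest on $\Sigma$. If $\Delta f\ge0$, if $\partial_rf\ge0$ on the part of the boundary in $\Sigma$, and if $f\le0$ on the rest of the boundary, then $f\le0$.

### 2.1 The Squared Density

Put $w=\rho^2$ and $w_0=e^{-\lambda W}$. Since $2\nabla\cdot(\rho\nabla\rho)=\Delta w$, condition (1) gives
$$\Delta w\ge0\text{ on }S_\varepsilon,\qquad \partial_rw\ge0\text{ on }\Sigma,$$
and the converse holds for positive bumps. These conditions are linear in $\Psi^2$. Direct calculation gives
$$\frac{\Delta w_0}{w_0}=\frac{2\lambda\big((2\lambda+2-n)\|x\|^2-n\kappa\big)}{(\|x\|^2+\kappa)^2}. \tag{2}$$

**Assumption 1.** $\Delta w_0>0$ on $S_\varepsilon$.

By (2), this holds for all $\varepsilon\le\varepsilon_0$ once $\alpha$ is large. Under it, a (weakly) admissible bump of smaller margin is also one of margin $\varepsilon$.

**Lemma 2 (Smoothing).** *Let Assumption 1 hold. Let $w$ be positive, Lipschitz and distributionally subharmonic on a neighborhood of $S_\varepsilon$. Suppose that $w=w_0$ near $\Sigma_\varepsilon$ and that $\partial_rw\ge c>0$ a.e. near $\Sigma$. Then there is an admissible bump of margin $\varepsilon$. It can be chosen repulsive if $w\le w_0$.*

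**Proof.** See the Appendix. ∎

## 3 Safe Navigation with the Least Sensing Margin

**Problem 1.** Let $\varepsilon_{\rm gen}(\alpha)$ be the infimum of the margins $\varepsilon\le\varepsilon_0$ of admissible bumps. Define $\varepsilon_{\rm rep}(\alpha)$ and $\varepsilon_{\rm rad}(\alpha)$ in the same way for repulsive and for radial bumps. Determine these margins as $\alpha\to\infty$, and decide whether motion of the environment increases them.

Every lower bound below is proved for weakly admissible bumps, so the answers do not depend on the strictness conventions in Definition 1.

### 3.1 Construction of Density Functions

Let $h$ solve
$$\Delta h=0\text{ in }S_\varepsilon,\qquad \partial_rh=0\text{ on }\Sigma,\qquad h=w_0\text{ on }\Sigma_\varepsilon. \tag{3}$$
The two boundary components are smooth and disjoint, so $h$ exists and is smooth on $S_\varepsilon$. It is positive by comparison.

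**Theorem 1 (Exact test).** *Under Assumption 1, an admissible bump of margin $\varepsilon$ exists if and only if*
$$\partial_rh<\partial_rw_0\quad\text{on }\Sigma_\varepsilon. \tag{4}$$
*If a weakly admissible bump of margin $\varepsilon$ exists, then (4) holds with $\le$.*

**Proof.** **Necessity:** Comparison gives $w\le h$, with equality on $\Sigma_\varepsilon$. Hence $\partial_rh\le\partial_rw=\partial_rw_0$ there. If $\Delta w>0$, then $w-h$ is nonconstant and Lemma 1 makes the inequality strict.

**Sufficiency:** By (4), $h>w_0$ on $\Sigma_{\varepsilon-\delta}$ for some small $\delta>0$. Let $h_1$ solve $\Delta h_1=1$, with $\partial_rh_1=1$ on $\Sigma$ and $h_1=-1$ on $\Sigma_\varepsilon$. For small $\eta>0$, the function $\tilde h=h+\eta h_1$ is positive and strictly subharmonic, and $\partial_r\tilde h>0$ on $\Sigma$. It exceeds $w_0$ on $\Sigma_{\varepsilon-\delta}$ and is below $w_0$ on $\Sigma_\varepsilon$.

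Extend $\tilde h$ smoothly across $\Sigma$. Let $w$ equal $\tilde h$ for $r\le\varepsilon-\delta$, equal $\max\{\tilde h,w_0\}$ for $\varepsilon-\delta\le r\le\varepsilon$, and equal $w_0$ beyond. Lemma 2 applies to $w$. ∎

Thus, whenever any bump is admissible, a small smooth perturbation of $\sqrt{h/w_0}$ is admissible.

### 3.2 The Least Sensing Margin

On $\Sigma$ define
$$a=\partial_rW,\qquad b=\|\nabla'W\|,\qquad \Lambda(s)=\sup_{s'\ne s}\frac{(W(s)-W(s'))_+}{d_\Sigma(s,s')}.$$
The nominal flow points into the obstacle exactly where $a>0$. Since $0\notin\Sigma$, the functions $a$ and $b$ have no common zero.

The function $\Lambda$ is the global slope of $W|_\Sigma$ in the sense of [16]. It equals the largest mean rate of decrease of $W$ along geodesics from $s$ of length in $[0,\operatorname{diam}\Sigma]$, where length zero means the directional derivative. Hence $\Lambda$ is continuous and $\Lambda\ge b$.

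#### 3.2.1 General Bumps

Set $\ell=0$ where $a\le0$. Where $a>0$, set
$$\ell=\min\Big\{\frac{\pi}{2\Lambda},\ \frac{\arctan(a/b)}{b}\Big\},\qquad\text{and let}\quad \ell^*=\max_\Sigma\ell . \tag{5}$$
A term with zero denominator is read as $+\infty$. The slope $\Lambda$ vanishes only at points of $\Sigma$ nearest to the target, and there $a<0$. Therefore $\ell$ is finite and continuous, jointly in $s$ and in the pose of the obstacle. It is positive at a farthest point, so $0<\ell^*<\infty$.

**Theorem 2 (General bumps).** *We have*
$$\lim_{\alpha\to\infty}\alpha\,\varepsilon_{\rm gen}(\alpha)=\ell^*/2 .$$
*Moreover, suppose that $L>\ell^*$ throughout a compact set of rigid placements of $X_u$ that avoid the origin. Then, for all large $\alpha$, each of these placements has an admissible bump of margin $L/(2\alpha)$.*

**Proof.** Fix $L>0$, and put $\varepsilon=L/\lambda$, $y=\lambda r\in[0,L]$ and $k=\pi/(2L)$. For $\phi(s)$ and $g(s,y)$ bounded in $C^2$,
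$$\Delta(e^{-\lambda\phi}g)=\lambda^2e^{-\lambda\phi}\big(g_{yy}+\|\nabla'\phi\|^2g+O(1/\lambda)\big). \tag{6}$$
On $\Sigma_\varepsilon$ we have $w_0=c_\lambda(s)e^{-\lambda W(s)}$, where $c_\lambda\to e^{-aL}$ in $C^2(\Sigma)$, and
$$\partial_rw_0=-\lambda\big(a+O(1/\lambda)\big)w_0. \tag{7}$$
We decide (4) by bounding $h$ from above when $L<\ell^*$ and from below when $L>\ell^*$.

**Lower bound:** Let $L<\ell(s_0)$. At $s_0$ we then have $\Lambda<k$ and $b\tan(bL)<a$. Choose $k_0\in(\Lambda(s_0),k)$. The function
$$\psi(s)=\min_{s'}\big(W(s')+k_0d_\Sigma(s,s')\big)$$
is $k_0$-Lipschitz and at most $W$. It equals $W$ wherever $\Lambda\le k_0$, and so near $s_0$.

A Lipschitz function on a compact Riemannian manifold is a uniform limit of smooth functions whose Lipschitz constants exceed its own by arbitrarily little [17]. Take such an approximation of $\psi$ and lower it by a small constant so that it is at most $\psi$. Interpolate between it and $W$ with a fixed cutoff supported where $\psi=W$. This gives a smooth $\phi\le W$ with $\phi=W$ near $s_0$ and $\|\nabla'\phi\|<k$.

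Put $\omega=(\|\nabla'\phi\|^2+\eta)^{1/2}$, with $\eta>0$ so small that $\omega<k$ on $\Sigma$ and $\omega\tan(\omega L)<a$ at $s_0$. Define
$$v=c_\lambda e^{-\lambda\phi}\,\frac{\cos\omega y}{\cos\omega L}.$$
By (6), $\Delta v<0$ for large $\lambda$. Also $\partial_rv=0$ on $\Sigma$, and $v\ge w_0$ on $\Sigma_\varepsilon$ with equality at $(s_0,\varepsilon)$. Comparison gives $h\le v$. At that point, (7) yields
$$\partial_rh\ge\partial_rv=-\lambda\omega\tan(\omega L)\,w_0>\partial_rw_0 .$$
By Theorem 1, no weakly admissible bump has margin at most $L/\lambda$.

**Upper bound:** Let $L>\ell^*$. We build a subsolution from one local term and finitely many channel terms.

*The local term.* On the compact set $\Gamma=\{\Lambda\le k\}$ we have $bL\le\pi/2$ and $b\tan(bL)>a$, where $\tan(\pi/2)=\infty$. For $a>0$ this follows from (5). For $a\le0$ it follows because $a$ and $b$ do not both vanish. By compactness, some $c\in(0,1)$ satisfies $cb\tan(cbL)>a$ on $\Gamma$.

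Put $\tilde b=c\chi b$, where the cutoff $\chi$ equals one on $\Gamma$ and is supported in $\{cb<k\}$. Define
$$g(s,y)=\frac{\cos\tilde by+\eta y^2}{\cos\tilde bL+\eta L^2}.$$
This function is smooth because $\tilde b^2$ is smooth. It satisfies $g(s,L)=1$, $g_y(s,0)=0$ and $g_{yy}+b^2g>0$. For small $\eta>0$, it also satisfies $g_y(s,L)<-a$ on $\Gamma$.

*The channels.* Let $s_1$ belong to the compact set $\Gamma'=\{g_y(\cdot,L)\ge-a\}$. Then $\Lambda(s_1)>k$. Hence there are $s'\ne s_1$, $k_2>k$ and $\delta>0$ with
$$W(s')+\delta+k_2l<W(s_1),\qquad l=d_\Sigma(s',s_1).$$
A minimizing geodesic from $s'$ to $s_1$ is an embedded arc. Take Fermi coordinates $(t,z)$ on a thin tube $-\tau\le t\le l+\tau$, $\|z\|\le\tau$ around it, omitting $z$ if $n=2$. On this tube put
$$\phi=W(s')+\delta+k_2t+C\big(\|z\|^2+(t-l)_+^3\big).$$
We have $\partial_t\phi\ge k_2$, and the length of $\partial_t$ tends to one as $\tau\to0$. So for small $\tau$ and every $C\ge0$, we have $\|\nabla'\phi\|>k$ on the tube and $\phi>W$ on the face $t=-\tau$. For large $C$, also $\phi>W$ on the other faces. Finally, $\phi(s_1)<W(s_1)$.

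Choose finitely many such functions $\phi_i$ so that the sets $\{\phi_i<W\}$ cover $\Gamma'$. Let $\chi_i$ be a cutoff supported inside the $i$-th tube and equal to one near $\{\phi_i\le W\}$. Let $k_1>k$ be a common lower bound for the $\|\nabla'\phi_i\|$, and put
$$\zeta(y)=\cos ky-\eta_1(L^2-y^2).$$
On $[0,L]$, the function $L^2-y^2$ is bounded by a multiple of $\cos ky$. Hence, for small $\eta_1>0$,
$$\zeta\ge0,\qquad \zeta''+k_1^2\zeta\ge2\eta_1,\qquad \zeta'(0)=\zeta(L)=0,\qquad \zeta'(L)<0 .$$

*The subsolution.* Define
$$v=c_\lambda e^{-\lambda W(s)}g+\sum_i\chi_ie^{-\lambda\phi_i}\zeta .$$
By (6), the Laplacian of the first term is at least a positive multiple of $\lambda^2e^{-\lambda W(s)}$. The $i$-th channel is subharmonic in the interior of $\{\chi_i=1\}$. On the rest of its support, $\phi_i-W$ has a positive lower bound, so its Laplacian is exponentially smaller than that of the first term. Thus $\Delta v>0$ for large $\lambda$.

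Also $\partial_rv=0$ on $\Sigma$ and $v=w_0$ on $\Sigma_\varepsilon$. Comparison gives $v\le h$, so on $\Sigma_\varepsilon$,
$$\frac{\partial_rh-\partial_rw_0}{\lambda w_0}\le g_y(s,L)+a+O(1/\lambda)+\frac{\zeta'(L)}{c_\lambda}\sum_i\chi_ie^{\lambda(W(s)-\phi_i)} .$$
By compactness, there is $c'>0$ such that at each $s$, either $g_y(s,L)+a\le-c'$ or $W(s)-\phi_i(s)\ge c'$ for some $i$. The right side is therefore negative for large $\lambda$, which proves (4).

**Uniformity:** Moving the obstacle by a rigid motion $q$ amounts to replacing $W$ by $W\circ q$. The properties of $g$, $\phi_i$ and $\chi_i$ that involve $W$ are strict inequalities on compact sets. The same functions and the same threshold for $\lambda$ therefore serve all nearby placements. A finite cover completes the proof. ∎

**Remark 1.** The two terms in (5) describe two ways of passing an obstacle. The second deflects the nominal flow locally. The first draws the robot into a channel along the wall that leads to a point nearer the target. In such a channel $\Psi$ is exponentially large in $\alpha$.

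#### 3.2.2 Repulsive Bumps

A *stalling point* is a point $p\in\Sigma$ with $b(p)=0$ and $a_p:=a(p)>0$. Every farthest point from the target is one. Let $M_p$ be the Hessian of $W|_\Sigma$ at $p$, and let $-\mu_p$ be its smallest eigenvalue.

**Assumption 2.** $M_p$ is invertible at every stalling point.

This holds for a.e. position of the target [18, §6], and it implies that there are finitely many stalling points. Let $-\varpi=-1.01879\ldots$ be the largest zero of $\mathrm{Ai}'$, where $\mathrm{Ai}$ is the Airy function.

**Theorem 3 (Repulsive bumps).** *Let Assumption 2 hold.*

*(a) If $\mu_p<0$ at some stalling point, there is $\varepsilon_1>0$ such that no repulsive bump of margin at most $\varepsilon_1$ is weakly admissible, for any $\alpha$.*

*(b) If $\mu_p>0$ at every stalling point, then*
$$\lim_{\alpha\to\infty}\alpha^{2/3}\varepsilon_{\rm rep}(\alpha)=\frac{\varpi}{2}\,\max_p\Big(\frac{\pi^2}{a_p\mu_p}\Big)^{1/3}.$$

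Part (a) is the familiar local-minimum obstruction, and $\mu_p>0$ is a curvature condition of the kind used in [8]. The constant in (b) comes from the next lemma. Its proof uses the Riccati–Airy equation known from slow passage through a fold [19].

**Lemma 3.** *Let $a,\mu>0$ and $E_*=\varpi\,(\pi^2/(2a\mu))^{1/3}$.*

*(i) If $E>E_*$, there are $k_1>\pi/2$ and a smooth, nonincreasing, eventually constant function $D:[0,\infty)\to(0,E)$ with $D(\sigma)\big(\mu\sigma-aD'(\sigma)\big)\ge k_1$.*

*(ii) If $0<E<E_*$, there are $Z>0$ and $\Phi\in C^1[0,Z]$ with*
$$\Phi(0)>aE,\qquad \Phi(Z)+\tfrac12\mu Z^2<0,\qquad \big(\Phi+\tfrac12\mu\sigma^2\big)_+|\Phi'|<\tfrac{\pi}{2}a .$$

**Proof.** See the Appendix. ∎

**Proof of Theorem 3.** **Part (a):** The point $p$ is a strict local minimum of $W$ on the closed free space. Choose a small box $\{d_\Sigma(s,p)\le\delta,\ 0\le r\le\delta\}$ with $W>W(p)+c$ on its top and side, where $c>0$. Choose $\varepsilon_1<\delta$ with $W(p,\varepsilon_1)<W(p)+c$.

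For a repulsive bump of margin $\varepsilon\le\varepsilon_1$, the value $w(p,\varepsilon_1)=w_0(p,\varepsilon_1)$ exceeds all values of $w$ on the top and side. The set of maximizers of $w$ in the box therefore misses these faces. It also misses $\{r\ge\varepsilon\}$, where $\nabla w=\nabla w_0\ne0$. If (1) held, Lemma 1 would make this nonempty closed set relatively open in the box. This contradicts connectedness.

For part (b), let $E_p$ be the constant $E_*$ for $(a_p,\mu_p)$. The claim is that $\lambda^{2/3}\varepsilon_{\rm rep}\to\max_pE_p$. Near $p$ write $s=\exp_p(\lambda^{-1/3}z)$, with the $z_1$ axis along an eigenvector for $-\mu_p$.

**Lower bound in (b):** Let $0<E<E_p$, drop the subscript $p$, and put $y=\lambda^{2/3}r$. For bounded $(z,y)$,
$$w_0=w_0(p)\exp\Big(-\lambda^{1/3}\big(ay+\tfrac12z^\top Mz\big)+O(1)\Big),\qquad z^\top Mz\ge-\mu\|z\|^2. \tag{8}$$
Take $\Phi$ from Lemma 3(ii), extend it slightly beyond $Z$, and mollify $\Phi(\|z\|)$. Since $|\Phi'(\|z\|)|$ is continuous, this gives a smooth function $\Phi(z)$ on $\|z\|\le Z$ that satisfies the same three strict inequalities. We can then choose a smooth $D(z)$ and $k_0<\pi/2$ with
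$$aD>\big(\Phi+\tfrac12\mu\|z\|^2\big)_+,\qquad D\,\|\nabla\Phi\|<k_0 .$$
On the region $\|z\|\le Z$, $0\le y\le D(z)$, define
$$v=w_0(p)\,e^{-\lambda^{1/3}\Phi}\cos(k_0y/D).$$
Then $\partial_rv=0$ on $\Sigma$, and for large $\lambda$,
$$\Delta v=\lambda^{4/3}v\big(\|\nabla\Phi\|^2-k_0^2/D^2+o(1)\big)<0 .$$
By (8), $v\ge w_0$ on the top and side of the region. Hence every weakly admissible repulsive bump satisfies $w\le v$ in the region.

The point $(z,y)=(0,E)$ lies in the region because $aD(0)>\Phi(0)>aE$. At this point (8) gives $v<w_0$. The margin of the bump therefore exceeds $E\lambda^{-2/3}$.

**Upper bound in (b):** Let $E>\max_pE_p$.

*The thickness.* For each $p$ take $D_p$ from Lemma 3(i), with a common $k_1>\pi/2$. Put
$$\hat D_p(z)=\tfrac E2+\chi(z/Z)\big(D_p(|z_1|)-\tfrac E2\big),$$
where $\chi$ is a compactly supported cutoff equal to one on the unit ball. For large $Z$ and $z_1\neq0$,
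$$\hat D_p\,\|M_pz+a_p\nabla\hat D_p\|\ge k_1. \tag{9}$$
For $\|z\|\le Z$, this follows from the first component and Lemma 3(i). For $\|z\|\ge Z$, it follows from the invertibility of $M_p$, because $1/\hat D_p$ and $\nabla\hat D_p$ are bounded independently of $Z\ge1$.

Define $d(s)=\lambda^{-2/3}\hat D_p(z)$ near each $p$, and $d=\lambda^{-2/3}E/2$ elsewhere. Then $\max d<E\lambda^{-2/3}$. The function $d$ is smooth except for concave kinks along $z_1=0$. On a small fixed neighborhood $U\subset\Sigma$ of the stalling points,
$$\lambda d\,\|\nabla'W+a\nabla'd\|\ge k_1-o(1). \tag{10}$$
For bounded $z$ this is (9). For large $z$, the function $d$ is constant and $\|\nabla'W\|$ is at least a fixed multiple of $d_\Sigma(s,p)$.

*The profile.* Let $T(y)$ solve
$$T'=N(T):=(1-\eta)(1+T^2)^{1-\eta},\qquad T(0)=-\eta. \tag{11}$$
For $\eta<1/4$ it blows up at $Y=\int_{-\eta}^\infty dT/N(T)$, and $Y\to\pi/2$ as $\eta\to0$. Fix $\eta>0$ with $Y<k_1$. Choose a smooth positive function $\tilde a\ge a$ on $\Sigma$ with $\tilde a=a$ on $U$. Put
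$$\omega=Y/d,\qquad y=\omega r,\qquad B=\lambda\tilde a/\omega,$$
and define $y_*$ by $T(y_*)=B$. Here $\omega$ has order $\lambda^{2/3}$, $B$ has order $\lambda^{1/3}$, and $y_*\to Y$ uniformly. Set
$$w=w_0e^{P},\qquad P=-\int_y^{y_*}\big(B-T(t)\big)\,dt\ \text{ for }y\le y_*,\qquad P=0\ \text{ for }y\ge y_* .$$
The formula also applies for slightly negative $r$. We have $w\le w_0$, and $w=w_0$ for $r\ge d$. In the layer $y\le y_*$ we have $P_r=\lambda\tilde a-\omega T\ge0$. In particular, $\partial_r\log w\ge\eta\omega>0$ on $\Sigma$. By Lemma 2, it remains to prove that $w$ is subharmonic.

*Estimates in the layer.* Put $\Theta=\omega\sqrt{1+T^2}$, so that $\omega\le\Theta=O(\lambda)$. Away from the kinks,
$$\nabla'B=O(\lambda^{2/3}),\quad \Delta'B=O(\lambda),\quad \nabla'y=O(\lambda^{1/3}),\quad \Delta'y=O(\lambda^{2/3}).$$
As a function of $(B,y)$, $P$ has the derivatives
$$P_B=y-y_*,\quad P_y=B-T,\quad P_{BB}=-1/N(B),\quad P_{By}=1,\quad P_{yy}=-N(T).$$
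Using $By=\lambda\tilde ar$, we obtain uniformly
$$\nabla'P=-y_*\nabla'B+\nabla'(By)-T\nabla'y=-\lambda\tilde a\nabla'd+o(\Theta),$$
$$\Delta'P=O\big(\lambda^{4/3}/N(B)+\lambda+\lambda^{2/3}N(T)\big)=o(\Theta^2).$$
The terms $HP_r$ and $\lambda\Delta W$ are $O(\lambda)=o(\Theta^2)$. With $f=\log w$, it follows that
$$\Delta w/w=\|\nabla f\|^2-\omega^2N(T)+o(\Theta^2). \tag{12}$$

Suppose first that $s\in U$. Then $f_r=-\omega T+O(\lambda^{1/3})$. By (10) and $k_1>Y$, the gradient $\nabla'f$ is within $o(\Theta)$ of a tangent vector of length at least $\omega$. Hence $\|\nabla f\|\ge(1-o(1))\Theta$. Since $\omega^2N(T)\le(1-\eta)\Theta^2$, expression (12) is positive.

Suppose next that $s\notin U$. There $\|\nabla W-t\nu\|$ has a positive lower bound over all $t\ge0$. Since $\nabla f=-\lambda\nabla W+P_r\nu+o(\lambda)$ with $P_r\ge0$, the term $\|\nabla f\|^2$ is at least a fixed multiple of $\lambda^2$. Also $\omega^2N(T)=O(\lambda^{2-2\eta/3})$, so (12) is again positive.

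*The interfaces.* The function $P$ is $C^1$ across $y=y_*$, and beyond this surface $\Delta w=\Delta w_0>0$. For fixed $r$ and $\tilde a$, we have $d\,\partial P/\partial d=Ty-By_*\le0$ in the layer. The concave kinks of $d$ therefore give convex kinks of $w$, which add a nonnegative measure to $\Delta w$. Thus $w$ is subharmonic, and Lemma 2 gives an admissible repulsive bump of margin $E\lambda^{-2/3}$. ∎

#### 3.2.3 Radial Bumps

**Theorem 4 (Radial bumps).** *Let $p$ be a stalling point and let $m_p=-\operatorname{tr}M_p$.*

*(a) If $m_p<0$, there is $\varepsilon_1>0$ such that no radial bump of margin at most $\varepsilon_1$ is weakly admissible, for any $\alpha$.*

*(b) If $m_p>0$, then $\liminf_{\alpha\to\infty}\alpha^{1/2}\varepsilon_{\rm rad}(\alpha)\ge\pi/\sqrt{8m_p}$. If $X_u$ is a ball, the limit exists and equals this value.*

**Proof.** **Lower bounds:** The normal line at $p$ passes through the target, so $\nabla'W=0$ along it. For a weakly admissible radial bump, $\bar w(r)=w(p,r)$ therefore satisfies
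$$\bar w''+H\bar w'+\lambda\big(m_p+O(r)\big)\bar w\ge0 .$$
Since $\bar w'(0)\ge0>\bar w'(\varepsilon)$, the derivative $\bar w'$ has a last zero $r_0\in[0,\varepsilon)$. On $[r_0,\varepsilon]$ we have $\bar w>0$, and $e=-\bar w'/\bar w\ge0$ satisfies
$$e'\le e^2-He+\lambda\big(m_p+O(\varepsilon)\big),\qquad e(r_0)=0,\qquad e(\varepsilon)=\lambda W_r(p,\varepsilon).$$
If $m_p<0$ and $\varepsilon$ is small, this gives $e'(r_0)<0$, which is impossible. If $m_p>0$ and $\varepsilon=O(\lambda^{-1/2})$, it gives $e'\le(1+o(1))(e^2+\lambda m_p)$. Integration then yields $\varepsilon\sqrt{\lambda m_p}\ge\pi/2-o(1)$.

**Upper bound for a ball:** The only stalling point is the farthest point $p$, and $a\le a_p$ on $\Sigma$ (see Section 4.1). Take $T$ and $Y$ from (11), and put $\omega=\sqrt{\lambda m_p}$ and $\Theta=\omega\sqrt{1+T^2}$. Let
$$P'(r)=\lambda W_r(p,r)-\omega T(\omega r)$$
up to the first zero $r_*<Y/\omega$ of this expression, and let $P=0$ for $r\ge r_*$. For $f=P-\lambda W$ we have $f_r\ge\eta\omega$ on $\Sigma$.

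Let $\vartheta$ be the angle from $p$. For $r<r_*$ and small $\vartheta$, symmetry gives
$$\Delta f=-\omega^2N(T)-H\omega T+\omega^2\big(1+O(\vartheta+r)\big),\qquad f_r=-\omega T+O(\lambda\vartheta^2).$$
Also $\|\nabla'f\|$ is at least a fixed multiple of $\lambda\vartheta$. On a small fixed neighborhood of $p$, Young's inequality gives $\|\nabla f\|^2\ge(1-\eta/4)\omega^2T^2$, and hence $\Delta f+\|\nabla f\|^2\ge\eta\Theta^2/2$ for large $\lambda$. Outside this neighborhood, $\Delta f=o(\lambda^2)$, while $\|\nabla f\|^2$ is at least a fixed multiple of $\lambda^2$ as in the preceding proof.

The function $P$ is $C^1$ and piecewise smooth, so mollifying it in $r$ preserves these strict inequalities. Then $e^{P/2}$ is an admissible radial bump of margin $Y/\omega$. Finally let $\eta\to0$. ∎

**Remark 2.** The lower bounds use the boundary condition only to produce $r_0$. If no such $r_0$ exists, the trajectory along the normal line crosses $\Sigma$ transversally, and so does an open set of trajectories that start outside the sensing region. The bounds therefore also apply to the bumps of [1], which have a positive floor, whenever they satisfy the divergence inequality and are safe from a.e. state outside the sensing region.

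### 3.3 Dynamic Almost Everywhere Safe Navigation

Consider $\dot x=u$, a $C^1$ target trajectory $x_T(t)$, and $J$ rigid obstacles of the kind described in Section 2. Let $q_j(t)\in SE(n)$ be the pose of obstacle $j$ in the frame that translates with the target.

**Assumption 3.** The curve $q=(q_1,\dots,q_J)$ is $C^1$, satisfies $\|\dot q\|\le\bar v$, and stays in a compact set $Q$. For every configuration in $Q$, the obstacles are pairwise disjoint and avoid the origin.

Fix $\delta>0$ and decrease $\varepsilon_0$ so that, throughout $Q$, the closed $\varepsilon_0$-neighborhoods of the obstacles are disjoint from each other and from the ball $\mathcal B_\delta=\{\|x\|\le\delta\}$. Let $\ell_Q$ be the largest value of $\ell^*$ over all obstacles and configurations. We use the control law proposed in [1]:
$$u=\dot x_T+\beta\nabla\rho\big(q(t),x-x_T\big),\qquad \rho(q,x)=\frac{\prod_j\Psi_j(q_j,x)}{(\|x\|^2+\kappa)^\alpha}. \tag{13}$$

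**Theorem 5 (Dynamic obstacles and target).** *Let Assumption 3 hold, with $\varepsilon\le\varepsilon_0$ and $(4\alpha+2-n)\delta^2>n\kappa$. Suppose that every obstacle has an admissible bump of margin $\varepsilon$ in every configuration in $Q$. Then there are smooth families $\Psi_j(q_j,\cdot)$ of such bumps and a constant $\beta_0$, both independent of the motion, such that (13) has the following properties for $\beta>\beta_0\bar v$.*

1. *No trajectory that starts outside the obstacles ever touches one.*
2. *For a.e. such initial state, $x(t)-x_T(t)\to0$. In any bounded set of such states, the measure of those with $\|x(t)-x_T(t)\|>\delta$ decays exponentially in $t$.*

*If $L>\ell_Q$, the hypotheses hold with $\varepsilon=L/(2\alpha)$ for all large $\alpha$. If $L<\ell_Q$ and $\alpha$ is large, then some obstacle resting in a configuration of $Q$ has no weakly admissible bump of that margin.*

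**Proof.** The last two statements follow from Theorem 2 and its lower bound. For the others, work in the frame of the target, where $\dot x=\beta\nabla\rho$.

**Construction:** A bump that is admissible for one pose remains admissible, as the same function on $\mathbb R^n$, for nearby poses. Cover the poses of obstacle $j$ by finitely many such neighborhoods, with bumps $\Psi_{ji}$ and a subordinate smooth partition of unity $\chi_{ji}$. Put
$$\Psi_j(q_j,x)^2=\sum_i\chi_{ji}(q_j)\,\Psi_{ji}(x)^2 .$$
By the linearity noted in Section 2.1, this bump is admissible in every pose. At each point, at most one factor in (13) differs from one.

**Avoidance:** By compactness, $\partial_r\rho\ge c>0$ on all obstacle boundaries, and boundary points move with speed at most $C\bar v$. Whenever the signed distance from the robot to an obstacle is zero, its derivative is at least $\beta c-C\bar v$. This is positive if $\beta_0\ge C/c$, so the distance cannot reach zero from above.

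**Convergence:** Let $\mathcal B$ be any ball centered at the origin that contains all sensing regions in its interior. Both $\mathcal B$ and $\mathcal B_\delta$ are forward invariant, and all trajectories in $\mathcal B_\delta$ converge to the origin.

In the sensing regions, $\Delta\rho^2$ has a positive lower bound and $|\partial_t\rho|\le C\bar v$. In the rest of the free part of $\mathcal B\setminus\mathcal B_\delta$, we have $\partial_t\rho=0$, and (2) gives a positive lower bound for $\Delta\rho^2$. After increasing $\beta_0$ independently of $\mathcal B$, we obtain
$$\partial_t\rho+\nabla\cdot(\beta\rho\nabla\rho)\ge\gamma\rho$$
on the free part of $\mathcal B\setminus\mathcal B_\delta$, for some $\gamma>0$.

By Liouville's formula, $\rho$ times the Jacobian of the flow grows at least like $e^{\gamma t}$ along trajectories in this set. Let $Z_t$ be the set of free initial states in $\mathcal B$ that have not entered $\mathcal B_\delta$ by time $t$. A change of variables gives
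$$e^{\gamma t}\int_{Z_t}\rho(q(0),x)\,dx\le\int_{\mathcal B}\rho(q(t),x)\,dx .$$
Since $\rho$ is bounded above and away from zero on $Q\times\mathcal B$, the measure of $Z_t$ is $O(e^{-\gamma t})$. ∎

**Remark 3.** Within distance $\varepsilon$ of an obstacle, the controller needs the whole shape and the current pose of that obstacle. It needs nothing about the other obstacles and no obstacle velocities. The input is not bounded uniformly in $\alpha$, and we have not optimized the gain.

## 4 Case Studies

### 4.1 Balls

Let $X_u$ be a ball of radius $R$ whose center is at distance $R_0>R$ from the target. In terms of the angle $\vartheta$ from the farthest point $p$,
$$e^{W}=R_0^2+R^2+2R_0R\cos\vartheta+\kappa,\qquad a=2(R+R_0\cos\vartheta)\,e^{-W}.$$
The function $a$ increases with $\cos\vartheta$, so it is largest at $p$. Moreover, $\mu_p=2R_0e^{-W(p)}/R$ and $m_p=(n-1)\mu_p$.

Suppose that $\kappa\le R_0^2-R^2$. Then $-dW/d\vartheta$ is increasing on the cap $\{a>0\}$, so a meridian arc that realizes $\Lambda(p)$ crosses the whole cap. Each initial part of this arc has mean slope at most $\Lambda(p)$, and so the remaining part has mean slope at least $\Lambda(p)$. Hence $\Lambda\ge\Lambda(p)$ on the cap, and $\ell^*=\pi/(2\Lambda(p))$.

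The table lists the resulting margins. Its last column evaluates the constants as $R_0\to\infty$, using $\max_\vartheta(1-\cos\vartheta)/\vartheta=0.7246\ldots$

| Bumps | Least margin as $\alpha\to\infty$ | Distant target |
|---|---|---|
| Radial | $\pi\,\big(8(n-1)\mu_p\,\alpha\big)^{-1/2}$ | $0.785\,\big(R/(n-1)\big)^{1/2}(R_0/\alpha)^{1/2}$ |
| Repulsive | $\frac{\varpi}{2}\big(\pi^2/(a_p\mu_p)\big)^{1/3}\alpha^{-2/3}$ | $0.688\,R^{1/3}(R_0/\alpha)^{2/3}$ |
| General | $\pi/\big(4\Lambda(p)\,\alpha\big)$ | $0.542\,R_0/\alpha$ |

For a distant target, the leading constant for general bumps does not depend on the radius of the ball.

### 4.2 Flat Faces and Tori

At a stalling point, the eigenvalues of $M_p$ are $a_p(\|p\|^{-1}-K_i)$. Here the $K_i$ are the principal curvatures, counted as positive for a ball.

If an obstacle has a flat face at a stalling point, then $M_p$ is positive definite. The proofs of Theorems 3(a) and 4(a) exclude repulsive and radial bumps of small margin for every $\alpha$. Theorem 2 still provides a margin of order $\alpha^{-1}$.

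Next take a solid torus in $\mathbb R^3$ with core radius $R_1$ and tube radius $R_2$, where $R_2<R_1\le2R_2$. Place the target in its equatorial plane, beyond the outer rim. There are two stalling points, one on each equator. Both are nondegenerate with $\mu_p>0$.

At the inner one, the curvatures are $1/R_2$ and $-1/(R_1-R_2)$, so $m_p<0$. Radial bumps of small margin therefore fail for every $\alpha$. Repulsive bumps need a margin of order $\alpha^{-2/3}$, and general bumps need one of order $\alpha^{-1}$.

## 5 Conclusions

Designing a density that certifies its own gradient is a linear problem in the squared density. For every smooth obstacle with connected boundary, the least sensing margin is asymptotic to $\ell^*/(2\alpha)$. At high gain, the same law governs separated rigid obstacles and a target in bounded relative motion. For generic target positions, reaching this rate requires bumps that exceed one and so draw the robot toward the wall. The least margin under a prescribed input bound, and the case of overlapping sensing regions, are not settled here.

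## 6 Appendix

**Proof of Lemma 2:** Let $m_\tau$ be a nonnegative mollifier of radius $\tau$. For $\eta\in(0,1)$, put
$$\tilde w=w_0-(1-\eta)\,(w_0-w)*m_\tau .$$
For small $\tau$, this function is smooth near $S_\varepsilon$ and equals $w_0$ near $\Sigma_\varepsilon$. It is at most $w_0$ if $w\le w_0$. As $\tau\to0$, uniformly on $S_\varepsilon$,
$$\tilde w\to\eta w_0+(1-\eta)w>0,\qquad \Delta\tilde w\ge\Delta w_0-(1-\eta)(\Delta w_0)*m_\tau\to\eta\Delta w_0>0 .$$
Since $w$ is Lipschitz and $\nu$ is continuous, on $\Sigma$ we also have
$$\partial_r\tilde w\ge\eta\,\partial_rw_0+(1-\eta)c-o(1).$$
Choose $\eta$ small and then $\tau$ small. Extend $\sqrt{\tilde w/w_0}$ by one beyond $\Sigma_\varepsilon$, and smoothly and positively into the obstacle. The result is an admissible bump. ∎

**Proof of Lemma 3:** Put $A=(\pi^2a^2/(2\mu))^{1/3}$, so that $aE_*=\varpi A$. A function $\xi(\tau)$ with $\xi'>0$ defines a function $\Phi(\sigma)$ through $\sigma=(2A/\mu)^{1/2}\xi$ and $\Phi=-A\tau$. Then
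$$\Phi+\tfrac12\mu\sigma^2=A(\xi^2-\tau),\qquad -\big(\Phi+\tfrac12\mu\sigma^2\big)\Phi'=\frac{\pi a}{2}\,\frac{\xi^2-\tau}{\xi'}. \tag{14}$$

We use the following standard facts [20, Ch. 9]. The function $\mathrm{Ai}$ is entire of order $3/2$ and satisfies $\mathrm{Ai}''=\tau\mathrm{Ai}$. Its zeros $\tau_i$ are real, simple and less than $-\varpi$. It is positive on $[-\varpi,\infty)$, and $\mathrm{Ai}'(\tau)\to0$ as $\tau\to+\infty$. By Hadamard's factorization, $\xi_*=-\mathrm{Ai}'/\mathrm{Ai}$ satisfies
$$\xi_*(-\varpi)=0,\qquad \xi_*'=\xi_*^2-\tau=\sum_i(\tau-\tau_i)^{-2}.$$
On $[-\varpi,\infty)$ it follows that $\xi_*$ increases to infinity, that $\xi_*'$ decreases from $\varpi$, and that $\xi_*''\to0$.

**Part (i):** Let $\Phi_*$ correspond to $\xi_*$, and put $D_*=(\Phi_*+\frac12\mu\sigma^2)/a=A\xi_*'/a$. This function is positive and decreases from $E_*$. By (14),
$$D_*(\mu\sigma-aD_*')=\pi/2 .$$
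The product $D_*D_*'$ is a constant multiple of $\xi_*''$, so $\mu\sigma D_*\to\pi/2$ as $\sigma\to\infty$.

Define $D_1$ by $D_1(0)=E_*$ and $D_1'=\chi D_*'$, where $\chi$ is a compactly supported cutoff equal to one on $[0,Z]$. Then $D_1\ge D_*$, and $D_1$ is nonincreasing and eventually constant. Moreover, $D_1(\mu\sigma-aD_1')\ge\pi/2-o(1)$ uniformly as $Z\to\infty$. Take $D=(1+\eta)D_1$, with $\eta>0$ such that $(1+\eta)E_*<E$, and then take $Z$ large.

**Part (ii):** Choose $\tau_0$ with $-\varpi<\tau_0<-aE/A$, and solve
$$\xi'=(\xi^2-\tau)_++\eta,\qquad \xi(\tau_0)=0 .$$
We claim that for $\eta=0$ the quantity $\xi^2-\tau$ becomes negative. Otherwise $\xi$ solves the same Riccati equation as $\xi_*$. It then satisfies $0\le\xi<\xi_*$ and exists for all $\tau\ge\tau_0$. The positive function $G=(\xi_*-\xi)\mathrm{Ai}$ satisfies $G'=\xi G\ge0$. But $G\le-\mathrm{Ai}'\to0$, a contradiction.

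By continuous dependence, $\xi^2-\tau$ also becomes negative for small $\eta>0$. Stop the solution at such a time. Since $\xi'>(\xi^2-\tau)_+$ and $-A\tau_0>aE$, the identities (14) give the required $\Phi$ and $Z$. ∎
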